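\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{obs}{Observation}
\newtheorem{cor}{Corollary}
\def\eop{\hfill$\Box$\medskip}
\def\sR{\mathsf R}\def\sD{\mathsf D}\def\sC{\mathsf C}
\def\sat{\mathrm{sat}}\def\size{\mathrm{size}}\def\sep{\mathrm{sep}}

\begin{document}
\title{A Variable Parameter for Scheduling One Machine that Is Nearly Optimal for Every Ordering of the Dates under Non-Uniform ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variable parameter analysis bounds the exponential part of a running time by a quantity read off the instance. Vakhania applied it to minimizing maximum lateness on one machine with release times, and asked whether such a parameter can be proved minimal. We give an answer for this problem. The \emph{pattern} $\pi$ of an instance is the pair of orders in which its $n$ jobs are released and due. For $B$-bit data, $B\ge\log n$, we define a parameter $\omega(\pi,B)$, based on a weighted treewidth, and solve the problem exactly in time $2^{O(\omega)}(nB)^{O(1)}$. Our main result is a converse for \emph{every single pattern}: for an absolute constant $c$, large $n$ and $B\ge\log^cn$, the $B$-bit instances with pattern $\pi$ encode 3-SAT with $\omega/\log^cn$ clauses. Under a non-uniform form of the Exponential Time Hypothesis, the exponent is therefore optimal in this range up to a polylogarithmic factor, even against algorithms designed for one pattern. Under the same hypothesis we determine which families of patterns are solvable in polynomial time, and which in time quasi-polynomial in the unary input size. Analogous bounds hold for $(1+1/k)$-approximation with delivery times when $\log k\ge\log^cn$.
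\end{abstract}

\section{Introduction}

The worst-case complexity of a strongly ${\cal NP}$-hard problem says little about a particular family of its instances. Vakhania \cite{V} proposed to measure running times by a \emph{variable parameter}, which counts the objects that make a given instance hard. For one machine with release times and due dates, his objects are the emerging jobs: jobs with wide time windows that can delay more urgent ones. He left open whether, for this or any other problem, a variable parameter can be shown to be minimal.

For one instance in isolation, minimality has no meaning, because an algorithm can store the answer. Some structure must be fixed while the numbers vary. In our problem the natural structure is the order of the release times together with the order of the due dates. The classical dominance rules depend only on these two orders, which we call the \emph{pattern} of the instance.

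We look for a parameter that gives, for each pattern separately, the logarithm of the time needed by the best algorithm for that pattern. A customary lower bound exhibits one hard pattern for each value of the parameter, and so leaves room for better parameters. A bound for every pattern does not.

\subsection{Earlier work relevant to optimal parameters}

Optimality for every fixed structure, with worst-case numbers, is known as \emph{universal optimality}; see \cite{HHRTT} for shortest paths. Among hard problems, the closest model for our work is constraint satisfaction. Grohe \cite{G} and Marx \cite{M} showed that treewidth governs its complexity on every recursively enumerable class of constraint graphs. Like Marx, we embed a formula into a graph of large width.

His reduction uses large domains and arbitrary constraints, and neither is available here. A job that chooses between two positions carries one bit. It has the same processing time in both positions, and a date imposes only an inequality. Most of our proof deals with these three restrictions.

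\subsection{Scheduling problem}

In problem $1|r_j|L_{\max}$, each of $n$ jobs has a release time $r_j$, a processing time $p_j$ and a due date $d_j$, all non-negative integers. A schedule runs the jobs one after another without interruption, none before its release time. The goal is to minimize the largest difference between a job's completion time and its due date. A schedule is \emph{on time} if it meets all due dates. In the equivalent form $1|r_j,q_j|C_{\max}$, job $j$ has a delivery time $q_j=\mathrm{const}-d_j\ge0$, and the largest sum of completion and delivery time is minimized.

A \emph{pattern} $\pi$ is a pair of linear orders $<_r$, $<_d$ on the jobs. An instance \emph{conforms} to $\pi$ if its release times are non-decreasing along $<_r$ and its due dates along $<_d$. Let ${\cal I}(\pi,B)$ be the set of conforming instances with distinct release times, distinct due dates, positive processing times and all data below $2^B$. Logarithms are binary, and $\ell=\lceil\log n\rceil$.

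One pattern has a fixed number of jobs, so we measure its complexity by Boolean circuits, counting inputs as gates. Let $\size(\pi,B)$ be the least size of a circuit that decides which instances in ${\cal I}(\pi,B)$ have an on-time schedule. Let $\sat(s)$ be the least size of a circuit that decides 3-SAT with at most $s$ clauses. By \emph{non-uniform ETH} we mean the following circuit form of the Exponential Time Hypothesis \cite{IPZ}: for some $\delta>0$, $\sat(s)\ge2^{\delta s}$ for all large $s$.

\subsection{Earlier results related to the scheduling problem}

The problem is strongly ${\cal NP}$-hard \cite{LRB}, even with two processing times \cite{EW}. The delivery-time form has approximation schemes \cite{HS,Ma,V}. Erschler, Fontan, Merc\'e and Roubellat \cite{EFMR} described a dominant set of job sequences that depends only on the pattern.

The problem is fixed-parameter tractable in the number of overlapping windows \cite{WBH}. Mallem, Hanen and Munier-Kordon \cite{MHM} gave a single-exponential algorithm for a smaller parameter, the \emph{proper level}, which is the largest number of windows strictly containing one window. Kaul, Mnich and Molter \cite{KMM} gave pseudo-polynomial algorithms for a constant number of release times or of due dates.

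Lower bounds for these parameters come from \textsc{Partition} and \textsc{Bin Packing} \cite{LRB,KMM}. For the latter, Bringmann, D\"urr and W\k{e}grzycki \cite{BDW} recently made the bound of \cite{JKMS} tight. All these reductions choose the pattern to suit the proof.

\subsection{Our contributions}

In Section 2 we associate with $\pi$ a graph $G(\pi)$ whose vertices are jobs and positions in a schedule. Give each job weight 1 and each position weight $B$. Let $w(\pi,B)$ be the least possible weight of the heaviest bag in a tree decomposition of $G(\pi)$. With $h(\pi)$ the proper level, our parameter is
$$\omega(\pi,B)=\min\{h(\pi),\,w(\pi,B)\}.$$
In the following statements $c$ is a suitable constant. Theorems \ref{alg}--\ref{apx} and Corollary \ref{class} give the detailed versions.

\medskip\noindent{\bf Theorem 1.1 (Exact Algorithm).} An instance conforming to $\pi$ with $B$-bit data, $B\ge\log n$, can be solved optimally in time $2^{O(\omega(\pi,B))}(nB)^{O(1)}$.\eop

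\noindent{\bf Theorem 1.2 (Optimality for Every Pattern).} Assume non-uniform ETH. For all large $n$, every pattern $\pi$ on $n$ jobs and every $B\ge\log^cn$,
$$\size(\pi,B)\ge2^{\omega(\pi,B)/\log^cn}.$$
If $B\ge n$, then $\size(\pi,B)\ge2^{\omega(\pi,B)/c}$.\eop

\noindent{\bf Theorem 1.3 (Classification).} Assume non-uniform ETH, and restrict the problem to an arbitrary family of patterns. It is solvable in polynomial time if and only if $h(\pi)=O(\log n)$ on the family. It is solvable in time $2^{(B+\log n)^{O(1)}}$ if and only if $G(\pi)$ has treewidth $\log^{O(1)}n$ on the family.\eop

\noindent{\bf Theorem 1.4 (Approximation Scheme).} Problem $1|r_j,q_j|C_{\max}$ can be approximated within $1+1/k$ in time $2^{O(\kappa)}$ times a polynomial, where $\kappa=\omega(\pi,\lceil\log nk\rceil)$. Under non-uniform ETH, for large $n$ and $\log k\ge\log^cn$, this exponent is optimal for every pattern up to a factor $\log^{O(1)}n$.\eop

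The main result is the first statement of Theorem 1.2. Its second statement follows easily from \textsc{Subset Sum}, and the algorithm combines known techniques. Section 2 defines the parameter, Section 3 gives the algorithm and Section 4 proves the lower bound. Section 5 derives Theorems 1.3 and 1.4.

\section{Preliminaries}

\subsection{Tops, bins and slots}

Job $i$ \emph{covers} job $j$ if $i<_rj$ and $j<_di$. Let $h(\pi)$ be the largest number of jobs covering one job. Following \cite{EFMR}, a job that covers no job is a \emph{top}. We call the other jobs \emph{emerging}. Unlike the notion in \cite{V}, this one depends on the pattern alone.

The two orders agree on the tops; list them as $t_1,\dots,t_m$. For an emerging job $j$, let $a_j$ and $z_j$ be the numbers of tops preceding $j$ in $<_r$ and in $<_d$. Job $j$ covers $t_g$ exactly when $a_j<g\le z_j$. Covering is transitive, so $j$ covers some top, and $a_j<z_j$.

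We define \emph{bins} $0,\dots,m$. Bin $g$ is the following list of \emph{slots}:
\begin{itemize}
\item a \emph{due slot} $\sD_j$ for each emerging job with $z_j=g$, in the order $<_d$;
\item a \emph{center} $\sC_g$;
\item a \emph{release slot} $\sR_j$ for each emerging job with $a_j=g$, in the order $<_r$.
\end{itemize}
Concatenate the bins, with one more slot for $t_g$ between bins $g-1$ and $g$. This line of slots begins with $\sC_0$ and ends with $\sC_m$.

The \emph{options} of an emerging job $j$ are $\sR_j$, $\sD_j$ and the centers $\sC_g$ with $a_j<g<z_j$. Thus $j$ has exactly one option in each of the bins $a_j,\dots,z_j$. An \emph{assignment} puts each emerging job into one of its options and each top into its own slot.

The vertices of $G=G(\pi)$ are the slots and the emerging jobs. Consecutive slots are adjacent, and each emerging job is adjacent to its options. (A related graph is used in permutation pattern matching \cite{AR}.) Slots have weight $B$ and jobs weight 1, which defines $w(\pi,B)$ as above.

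Let $G_B$ be obtained from $G$ by replacing every slot with a clique of $B$ twins. Its treewidth is $w(\pi,B)-1$. Indeed, every clique lies in a bag, so a decomposition of $G_B$ gives one of $G$ if each slot is kept in the bags containing all its twins.

\smallskip
{\small {\bf Example.} Number five jobs in release order, and let $3<_d2<_d5<_d1<_d4$. The tops are $t_1=3$ and $t_2=5$, and the line is
$$\sC_0,\sR_1,\sR_2,\ t_1,\ \sD_2,\sC_1,\sR_4,\ t_2,\ \sD_1,\sD_4,\sC_2.$$
Job 1 has options $\sR_1,\sC_1,\sD_1$, and $h=2$.

Next, take an instance with $k$ distinct due dates, and break ties in $<_d$ against $<_r$. There are at most $k$ tops. Keep in every bag the centers, the slots of the tops, and the two extreme due slots of each due date. Sweep the emerging jobs in release order, remembering the last release slot and the last due slot of each due date. This shows $w=O(kB)$. In particular, fully nested windows have $h=n-1$ but $w=O(B)$.\eop}

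The next lemma is a form of the dominance theorem of \cite{EFMR}. We include a proof that allows ties and zero processing times.

\begin{lemma}\label{dom}
A conforming instance has an on-time schedule if and only if, for some assignment, the jobs can be run in slot order so that the tops respect both their dates, the jobs in release slots respect their release times, and the jobs in due slots respect their due dates.
\end{lemma}
Proof. A job outside its release slot runs after a top that it covers, and so after its own release time. Due dates are symmetric. This proves sufficiency.

Conversely, take an on-time schedule. For $g=1,\dots,m$ in turn, while some job $j>_rt_g$ precedes $t_g$, move the last such job directly behind $t_g$. The jobs it passes are released no later than $j$ and can start $p_j$ earlier. Job $j$ ends when $t_g$ used to end. It is on time, since $t_g$ does not cover it. No earlier top gains a predecessor. At the end, all predecessors of every top $t$ are $<_rt$, so the tops are in order.

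Symmetrically, while some job $j<_dt_g$ follows $t_g$, move the first such job directly in front of $t_g$. This job is emerging and $j<_rt_g$. Hence the property just obtained is kept, and no top gains a successor. Afterwards an emerging job $j$ preceded by exactly $g$ tops has $a_j\le g\le z_j$. Assign it to its option in bin $g$.

Finally, suppose $i$ directly precedes $j$ in bin $g$ but has a later slot. If $j$ is in a release slot, so is $i$, and $r_j\le r_i$. Otherwise $r_j\le r_{t_g}$. In both cases $j$ can start when $i$ did. Symmetrically, $i$ can end when $j$ did. Such swaps sort every bin.\eop

\begin{obs}\label{open}
Let $v,v'$ be consecutive slots. At most $h(\pi)$ jobs have their first option at or before $v'$ and their last option at or after $v$. Consequently $w(\pi,B)\le h(\pi)+2B$.
\end{obs}
Proof. Both slots lie between $\sC_{g-1}$ and $\sC_g$ inclusive, for some $g$, and then all these jobs cover $t_g$. Together with $v$ and $v'$ they form the bags of a path decomposition.\eop

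A \emph{segment} is an initial run of due slots, or a final run of release slots, of one bin. The \emph{load} of a set of slots is the total processing time assigned to it. The next lemma lets us construct packing problems in place of scheduling instances.

\begin{lemma}\label{pack}
Let non-negative integers be given: sizes $p_j$ of the emerging jobs, lengths $T_g$ of the bins with $\sum T_g=\sum p_j$, and upper bounds for some segments. One can construct in polynomial time an instance in ${\cal I}(\pi,B')$, $B'=\log(1+\sum p_j)+O(\ell)$, that has an on-time schedule if and only if some assignment gives every bin $g$ load $T_g$ and keeps the load of each segment within its bound.
\end{lemma}
Proof. Put $\tau_g=T_0+\dots+T_{g-1}$. Top $t_g$ gets processing time 0 and both dates equal to $\tau_g$. For a slot $v$ of bin $g$, let $b(v)$ be the minimum of $T_g$ and the bounds of the segments containing $v$. Set
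$$r_j=\tau_{a_j+1}-b(\sR_j),\qquad d_j=\tau_{z_j}+b(\sD_j).$$
This instance conforms to $\pi$. An assignment as in the statement, run without idle time, satisfies Lemma \ref{dom}.

Conversely, an assignment from Lemma \ref{dom} loads each bin $g$ with at most $T_g$, hence with exactly $T_g$. If $\sR_j$ is the first occupied slot of a release segment, the load of that segment is at most $b(\sR_j)$, and so within its bound. Due segments are symmetric.

It remains to remove ties and zeros. Replace $p_j$, $r_j$, $d_j$ by $3np_j+1$, $3nr_j+x_j$, $3nd_j+2n+y_j$, where $x_j,y_j\in\{1,\dots,n\}$ are the ranks of $j$ in the two orders. A sequence can be run on time exactly when $r_i+p_i+\dots+p_j-d_j\le0$ for each of its contiguous parts $i,\dots,j$. The replacement multiplies this integer by $3n$ and adds a number in $(-3n,0]$, so the answer is unchanged.\eop

\subsection{Tools from graph theory}

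We use the following published results. Graphs may have parallel edges, and two parallel edges form a cycle.

\begin{itemize}
\item[(F1)] If every vertex set $A$ admits at most $k$ vertices whose deletion leaves no component with more than half of $A$, then the treewidth is at most $3k$. Conversely, for any vertex masses, a graph of treewidth $k$ has at most $k+1$ vertices whose deletion leaves no component with more than half of the mass \cite{FG,R}.
\item[(F2)] A graph of treewidth $k$ has a set $U$ of $\Omega(k)$ vertices such that any two disjoint subsets of $U$ of equal size are joined by that many disjoint paths \cite{R}.
\item[(F3)] A capacitated graph with $N$ vertices and minimum cut at least $\beta>0$ has $N^{O(t)}$ cuts of capacity at most $t\beta$, for $t\ge1$ \cite{KS}.
\item[(F4)] One can adaptively choose $O(\log^2N)$ bisections of a set of even size $N$ so that, whichever perfect matching across each bisection is returned, the union of the matchings has edge expansion $\Omega(1)$ \cite{KRV}. In such a graph, any disjoint pairs of vertices can be joined by paths whose length and edge congestion are $\log^{O(1)}N$ \cite{LR}.
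\item[(F5)] If the vertices of a graph of maximum degree at most $d\ge1$ are partitioned into classes of size at least $2d$, then some independent set meets every class \cite{H}.
\item[(F6)] If connected subgraphs intersect pairwise, and no set of two vertices meets them all, then some cycle in their union meets them all \cite{BBR}.
\item[(F7)] The Bene\v{s} network has $N=2^e$ rows, $2e+1$ levels and degree at most 4. Its edges join vertices of consecutive levels whose row numbers differ in at most one binary digit. Every bijection from the first level to the last is realized by vertex-disjoint paths, which can be found in polynomial time \cite{L}.
\end{itemize}

\section{Exact algorithm}

The algorithm runs two dynamic programs side by side and stops when either finishes. The first recovers the single-exponential dependence on the proper level from \cite{MHM}.

\begin{theorem}\label{alg}
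Given $\pi$ and a conforming instance with data below $2^B$, $B\ge\log n$, an optimal schedule can be found in time $2^{O(\omega(\pi,B))}(nB)^{O(1)}$.
\end{theorem}
Proof. By binary search on a common shift of the due dates, it suffices to test the condition of Lemma \ref{dom}. All relevant times are integers with $O(B)$ bits.

The first program scans the slots from left to right. Its state records which of the jobs in Observation \ref{open} are already assigned. For each state it stores the earliest possible completion time. Trying all subsets of these jobs in the next slot takes time $2^{O(h)}(nB)^{O(1)}$ in total.

The second program finds a tree decomposition of $G$ with bag weights $O(w)$, by applying the single-exponential approximation algorithm of \cite{K} to $G_B$. It makes the decomposition nice, with each edge introduced once. For each slot in a bag, a state records its starting time, its final load, and the load received along the edges introduced so far. For each job in the bag, it records whether the job has been assigned.

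An edge between consecutive slots checks that the first ends before the second starts. An edge between a job and an option may assign the job, checking the date required by Lemma \ref{dom}. The slot of a top carries that top and respects its dates. A job is forgotten only when assigned, and a slot only when its final load has been received. At a join, received loads are added, and no job may be assigned on both sides. There are $2^{O(w)}$ states per bag, which gives time $2^{O(w)}(nB)^{O(1)}$.\eop

\section{A lower bound for every pattern}

\subsection{The reduction in aggregated terms}

Fix $\pi$ and $B$, and write $w=w(\pi,B)$. Until Section \ref{sound} we assume that $n$ is large and that
\begin{equation}\label{standing}
B\ge\ell^{c_0},\qquad w\ge B\ell^{c_0},
\end{equation}
where $c_0$ is a large constant. No implied constant below depends on $c_0$. By Observation \ref{open}, $B\le n$. Put
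$$w_0=\lfloor w/200\rfloor,\qquad\lambda=\lfloor B/\ell^8\rfloor,\qquad M=\lceil w_0/(B\ell^3)\rceil.$$

The reduction has four stages. Stage 0 selects a short range of bins and restricts jobs to two options each, so that they become edges. Stage 1 groups the slots into cells, so that these edges alone form a highly connected graph of moderate degree. Stage 2 expresses a formula as a problem of directing the edges. Stage 3 enforces that problem by numbers. We never move a job within the two orders; unused jobs get size 0 in Lemma \ref{pack}.

\subsection{Stage 0: Selecting a range of bins}

A \emph{diagram} on a range of consecutive bins is a graph whose vertices are the slots of these bins. It has two kinds of edges. A \emph{rail}, of capacity $\lambda$, joins each two consecutive slots of one bin. A \emph{chord}, of capacity 1, is an emerging job viewed as an edge between two of its options. Different chords are different jobs, and the ends of a chord lie in different bins. The \emph{degree} of a vertex counts only chords.

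The vertices have non-negative masses, each at most $1/2$, with total at most 1. A \emph{splitter} is an edge set whose deletion leaves no component of mass above $1/2$. Let $\sep$ be the least capacity of a splitter. A top is \emph{inside} the range if both neighboring bins belong to it.

\begin{lemma}\label{stage0}
There is a diagram on a range of at most $2M$ bins, with degrees $O(\lambda\ell^3)$ and $\sep\ge W$, where $W=\Omega(w\lambda/B)$. Moreover, each top inside the range has its own \emph{reserve} of $B$ jobs that are not chords. These jobs cover that top and, if it exists, the next top inside the range.
\end{lemma}
Proof. By (F1), some vertex set $A$ of $G_B$ cannot be halved by deleting at most $w/4$ vertices. Let each element of $A$ give mass $1/|A|$ to its slot or, if it is a job, to its release slot. Then for every $X\subseteq V(G)$ of weight at most $25w_0$, the graph $G-X$ has a component $\eta(X)$ of mass above $1/2$. To see this, delete also the jobs whose release slots lie in $X$, which at most doubles the weight. Clearly $\eta(X)$ shrinks as $X$ grows, and every slot has mass below $1/2$.

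Call a bin \emph{thick} if its center is an option of at least $w_0$ jobs. These jobs cover both neighboring tops. Suppose a range has between 3 and $2M$ bins, all thick except possibly the first and last. Then reserves can be chosen greedily, since $2MB\le w_0$. Once reserves are chosen, let $X^*$ consist of the reserves, the centers of the range and the slots of the tops inside it. Its weight is at most $6MB\le w_0$.

A \emph{barrier} for a range $[g,g']$ is a vertex set of weight at most $3w_0$ that meets every path of $G$ from a slot at or before $\sC_g$ to a slot at or after $\sC_{g'}$. A job with options on both sides of a center has that center as an option. So a single bin that is not thick has a barrier: its center and the adjacent jobs. Bins $0$ and $m$ are not thick.

\smallskip
\emph{Case 1: some range of $M$ thick bins has no barrier.} In $G-X^*$, separating the two sides of this range costs weight more than $2w_0$. If slots weigh $\lambda$ in place of $B$, it still costs more than $2w_0\lambda/B$. By the max-flow min-cut theorem, at least that many paths cross the range in $G-X^*$, using each job at most once and each slot at most $\lambda$ times.

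Any one of these paths can be turned into a route between any two centers $\sC_x,\sC_y$ of the range, $x<y$. The path can pass a center only through a job. Take the first job that passes $\sC_y$, and the last job, up to and including that one, that passes $\sC_x$. Keep the part of the path between them, and redirect its ends to $\sC_x$ and $\sC_y$. Its jobs become chords.

Take a bounded-degree expander on the $M$ centers. Repeat each edge $\Theta(\lambda\ell^3)$ times, so that every copy can be given its own route. In this case give each center mass $1/M$ and other slots mass 0. A splitter must break $\Omega(M\lambda\ell^3)=\Omega(w\lambda/B)$ routes, and an edge lies on no more routes than its capacity. The degree bound is immediate.

\smallskip
\emph{Case 2: every range of $M$ thick bins has a barrier.} Define ranges $I_0,I_1,\dots$, starting with $I_0=[0,0]$. If the $M$ bins after $I_i$ exist and are thick, they form $I_{i+1}$. Otherwise $I_{i+1}$ is the first bin after $I_i$ that is not thick. The last range is $[m,m]$. Let $X_i$ be a barrier for $I_i=[g_i,g'_i]$.

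The component $\eta(X_i)$ has no slot at or before $\sC_{g_i}$, or it has no slot at or after $\sC_{g'_i}$. The first alternative holds for $I_0$ and the second for the last range. So for some $i$, with $X=X_i\cup X_{i+1}$, all slots of $\eta(X)$ lie strictly between $\sC_{g_i}$ and $\sC_{g'_{i+1}}$. We take the range $[g_i,g'_{i+1}]$. It has at most $2M$ bins, all thick except possibly the first and last.

If it has only two bins, the top between them is covered by at least $w_0$ jobs, so its reserve exists too. Otherwise, deleting these jobs as well as $X$ would reduce $\eta$ to a path of slots, and deleting a median slot would then leave no component of mass above $1/2$.

Make a chord $\sR_j\sD_j$ of every job $j$ outside the reserves for which both slots lie in the range. Let $F$ be an edge set of capacity at most $w_0\lambda/B$. Let $X_F$ contain one end of each rail of $F$ and the job of each chord of $F$; its weight is at most $w_0$. The slots of $\eta(X\cup X^*\cup X_F)$ are connected by rails and chords outside $F$. Hence $F$ is not a splitter.\eop

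\subsection{Stage 1: Forming cells}

Stage 3 will impose one equation on each of a number of intervals of slots, called \emph{cells}. A cell can involve only about $B$ jobs, and rails between different cells are of no use. We therefore need small cells that the chords alone connect well.

For a vertex set $S$ of a graph, let $e(S)$ be the number of edges leaving it. The proof below uses the sparse certificates of \cite{NI} in an extremal contraction argument, in the spirit of \cite{C}.

\begin{lemma}\label{stage1}
One can discard some chords and partition each bin of the range into cells so that the following holds. The graph $\Gamma$ formed by the remaining chords, on the cells they touch, has degrees $O(\lambda\ell^5)$. Its edges can be partitioned into $Z=\lfloor\lambda/\ell^2\rfloor$ \emph{layers} such that, with $\bar e(S)=e(S)/Z$:
\begin{itemize}
\item[(i)] each layer has between $\bar e(S)/2$ and $2\bar e(S)$ edges leaving $S$, for every $S$;
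\item[(ii)] each layer has treewidth $\Omega(W/(Z\ell^7))$.
\end{itemize}
\end{lemma}
Proof. Let $\beta=\lambda\ell^2$ and $Q=3\lambda\ell^4$. Consider the diagrams obtained by deleting chords and contracting rails, with masses added on contraction. A bin is \emph{active} if it still has a chord. Call such a diagram \emph{admissible} if its degrees are at most $Q$, its vertex masses are at most $1/2$, and
$$\sep\ge W/2+\beta\cdot(\text{number of active bins}).$$
The diagram of Lemma \ref{stage0} is admissible, since $2M\beta=O(W/\ell)$. Choose an admissible diagram with the fewest chords.

\smallskip
\emph{Claim 1. An interval of a bin with total degree $O(Q\ell)$ has mass at most $1/2$.} Otherwise its chords, its boundary rails and the rails at its median vertex form a splitter. Its capacity is $O(Q\ell)$, which is below $W/2$ by (\ref{standing}).

In particular, inactive bins have mass at most $1/2$. Since $\sep>0$, some chord remains.

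\smallskip
\emph{Claim 2. Let $S$ be a set of vertices of active bins, of mass at most $1/2$, whose boundary $\partial S$ has capacity below $\beta$. Then $S$ contains no whole bin, and its total degree is at most $Q$.}

If $S$ contains a whole bin, delete the chords of that bin. A splitter of the new diagram, together with $\partial S$, is a splitter of the old one. So $\sep$ drops by less than $\beta$, and the new diagram is admissible. This contradicts minimality.

Thus every maximal interval of $S$ has a boundary rail, and there are fewer than $\beta/\lambda=\ell^2$ such intervals. Contract them, which does not decrease $\sep$. Among the chords inside $S$, choose $\beta$ forests, each maximal among the chords not yet chosen, and delete the others. The total degree of $S$ is now at most $2\beta\ell^2+\beta\le Q$.

This deletion does not decrease $\sep$ either. Let $F$ be a splitter after it. If $F$ contains at least $\beta$ chords inside $S$, replacing them by $\partial S$ gives a cheaper splitter that is valid before the deletion. Otherwise $F$ misses one of the forests. That forest connects the ends of every deleted chord, so $F$ itself was valid before. The new diagram is therefore admissible. By minimality no chord was deleted, which proves Claim 2.

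\smallskip
Cut each active bin into intervals of total degree in $(Q,3Q]$, leaving it whole if its total degree is at most $Q$. Contract these intervals and omit the inactive bins. One side of any cut has mass at most $1/2$. So by Claim 2, every cut of the resulting graph has capacity at least $\beta$.

Keep each rail independently with probability $1/2$. By the Chernoff bound, a cut of capacity $x$ retains less than $x/4$ with probability $\exp(-\Omega(\ell^2x/\beta))$. By (F3), with probability $1-o(1)$ this happens to no cut. Also with probability $1-o(1)$, no $3\ell$ consecutive rails are kept. Fix such an outcome and contract the kept rails. The resulting vertices are the cells of the active bins, and each inactive bin is one cell.

The degrees of $\Gamma$ are $O(Q\ell)$, and cells have mass at most $1/2$ by Claim 1. A cut between cells contains no kept rail, so its chords supply at least a quarter of its capacity. Hence every cut of $\Gamma$ has at least $\beta/4\ge\lambda$ edges. For the same reason, every partition of $V(\Gamma)$ into classes of mass at most $1/2$ is crossed by at least $W/8$ edges.

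Put each edge of $\Gamma$ into a uniformly random layer. The Chernoff bound and (F3) give (i) with positive probability. Each layer then has degrees $O(\ell^7)$ and at least $W/(16Z)$ edges across each partition as above. If a layer has treewidth $k$, then (F1) gives such a partition, into at most $k+1$ singletons and the remaining components, crossed by $O((k+1)\ell^7)$ of its edges. This proves (ii).\eop

\subsection{Stage 2: Incorporating a formula}

An \emph{orientation problem} specifies an integer weight $u_j\ge0$ for each chord, an integer target for each cell, a preferred end for some \emph{marked} chords of positive weight, and a number $s\le n$. A solution directs each chord to one of its ends. Every cell must receive total weight equal to its target, and exactly $s$ marked chords must point to their preferred ends. Cells outside $\Gamma$ have target 0.

We first show how to find edge-disjoint paths in $\Gamma$. Let $U$ be the set that (F2) gives in one layer, so $|U|=\Omega(W/(Z\ell^7))$. Call $S\subseteq V(\Gamma)$ \emph{small} if it contains at most half of $U$. A multiset of vertices is \emph{$\xi$-light} if every small set $S$ contains at most $\xi\bar e(S)$ of its elements. By Lemma \ref{stage1}(i), $U$ is 2-light. Single vertices are small. Let $\Delta=\lceil\max_v\bar e(\{v\})\rceil=O(\ell^7)$.

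The idea of running the rounds of (F4) in separate random layers is due to Rao and Zhou \cite{RZ}.

\begin{lemma}\label{route}
There is an integer $\rho=\ell^{O(1)}$ with the following property. Let the ends of a list of vertex pairs form a $\xi$-light multiset, for an integer $1\le\xi\le n$. Then any $\xi\rho$ layers contain edge-disjoint paths joining all the pairs. No vertex lies on more than $3\xi\rho\Delta$ of these paths.
\end{lemma}
Proof. Take $y$ copies of every pair, where $y=\ell^{O(1)}$ is chosen below. Treat all their ends as distinct terminals; there are $n^{O(1)}$ of them.

In any $2y\xi$ layers, each cut has at least as many edges as its small side has terminals. By the max-flow min-cut theorem, these layers contain edge-disjoint paths that match the two halves of any bisection of the terminals. Use fresh layers for each bisection of (F4). We obtain an expander on the terminals, whose edges are edge-disjoint paths in $O(y\xi\ell^2)$ layers.

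Join all copies of all pairs in the expander, with length and congestion at most $\gamma=\ell^{O(1)}$. Each path shares an edge with at most $\gamma^2$ others. With $y=2\gamma^2$, (F5) selects one copy of each pair so that the selected paths are edge-disjoint. They give edge-disjoint walks in $\Gamma$, which we shorten to paths.

A vertex has at most $2\xi\rho\Delta$ edges in the layers used, and it is an end of at most $\xi\Delta$ pairs. This gives the last statement.\eop

\begin{lemma}\label{stage2}
For some $s_0\ge W/\ell^{O(1)}$, every 3-CNF formula with at most $s_0$ clauses can be translated into an orientation problem that is solvable if and only if the formula is satisfiable. Weights and targets have $O(\lambda\ell^5)$ bits. The translation takes time $n^{O(1)}$, given $n^{O(1)}$ bits of advice that depend only on $\pi$ and $B$.
\end{lemma}
Proof. The proof has four steps.

\smallskip
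\emph{Step 1: a fixed constraint graph.} Take the Bene\v{s} network with $N$ rows, where $N=n^{O(1)}$ is chosen later. On the first level and on the last level, join vertices whose row numbers differ by at most 2. Double every edge. The resulting graph $H$ has degree at most 12. Regard its vertices as Boolean variables, and let each edge carry at most one 2-clause. A doubled edge can then express equality.

Consider a formula with $s\le N/3$ clauses of three literals each. List the literal occurrences on the first level grouped by clause, and on the last level grouped by variable. Join the two copies of each occurrence by the disjoint paths of (F7). Impose the following conditions:
\begin{itemize}
\item two first-level vertices of one clause are not both true;
\item consecutive last-level vertices of one variable are equal;
\item all vertices of a path except the last are equal, and if they are true, the last has the value that satisfies the literal.
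\end{itemize}
The formula is satisfiable exactly when these conditions can be met with $s$ of the $3s$ listed first-level vertices true.

Divide the rows into $P$ equal consecutive \emph{groups}, where $P$ is a power of two. Each group is adjacent in $H$ to $O(\ell)$ others. Assign each edge of $H$ to the group of one of its ends.

\smallskip
\emph{Step 2: rings and thetas.} For each vertex of $H$ we construct a cycle of $\Gamma$, its \emph{ring}. For each edge of $H$ we construct a \emph{theta}: three internally disjoint paths $P_1,P_2,P_3$ between two \emph{poles}. Put
$$\Delta_1=24\rho\Delta,\qquad\xi=24(2+16\rho),\qquad\alpha=3\xi\rho\Delta+1,\qquad K=6\alpha+7\Delta_1.$$
All these numbers are $\ell^{O(1)}$.

Treat each group in $8\rho$ layers of its own. For each of its $O(\ell N/P)$ vertices and edges, choose vertices $v_{ij}=v_{ji}$ of $U$, $1\le i,j\le K$. Apart from this symmetry, all choices within a group are distinct. By Lemma \ref{route}, applied once for the whole group to an 8-light multiset, join $v_{i1},v_{i2},\dots,v_{iK}$ consecutively, for every $i$. Let $\Gamma_i$ be the union of the paths for $i$. The subgraphs $\Gamma_1,\dots,\Gamma_K$ are connected, edge-disjoint and pairwise intersecting, and no vertex lies in more than $\Delta_1$ of them. By (F6), a cycle in their union meets them all.

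For a vertex of $H$, this cycle is the ring. For an edge of $H$, divide the vertices of the cycle into consecutive arcs $A_1,\dots,A_4$. End $A_1$, $A_2$ and $A_3$ as soon as they meet $\alpha$, $2(\alpha+\Delta_1)$ and $\alpha$ of the subgraphs, respectively. Each count is exceeded by less than $\Delta_1$, so $A_4$ meets at least $2(\alpha+\Delta_1)$ subgraphs. Fewer than that meet $A_1\cup A_3$. Hence some $\Gamma_i$ meets $A_2$, and some $\Gamma_j$ meets $A_4$, with both avoiding $A_1\cup A_3$. Let $P_3$ be a shortest path from $A_2$ to $A_4$ in $\Gamma_i\cup\Gamma_j$. It divides the cycle into paths $P_1\supseteq A_1$ and $P_2\supseteq A_3$.

Each ring, each $P_1$ and each $P_2$ meets $\alpha$ different subgraphs $\Gamma_i$. Choose a common vertex with each of them, and call these $\alpha$ vertices, counted with multiplicity, its \emph{ports}.

\smallskip
\emph{Step 3: links.} For each edge $xx'$ of $H$, pair the ports of its $P_1$ with those of the ring of $x$, and the ports of its $P_2$ with those of the ring of $x'$. Also pair its two poles twice.

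The ends of these pairs that belong to one group form a $12(2+16\rho)$-light multiset. Indeed, each end can be charged to a subgraph $\Gamma_i$ containing it, with at most 12 charges per subgraph. If $\Gamma_i$ meets a small set $S$, then $v_{ii}\in S$ or an edge of $\Gamma_i$ leaves $S$. Within the group, the first happens at most $2\bar e(S)$ times and the second at most $16\rho\bar e(S)$ times.

So for any two adjacent or equal groups, Lemma \ref{route} joins the pairs between them in $\xi\rho$ fresh layers. The two paths between the poles of a theta are the \emph{return paths} of $P_1$ and $P_2$.

Let $R$ be a ring with one edge removed, and let $R'$ be a path $P_1$ or $P_2$ paired with it. By the choice of $\alpha$, no vertex lies on all $\alpha$ paths joining their ports. We obtain a cycle, the \emph{link}, consisting of a non-trivial subpath of $R$, a non-trivial subpath of $R'$, and at most two paths in the union of the joining paths:
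\begin{itemize}
\item if $R$ and $R'$ are disjoint, Menger's theorem gives two disjoint paths between them;
\item if they share one vertex, use that vertex and a path between them that avoids it;
\item if they share more, use the subpaths between two common vertices that are consecutive on $R'$.
\end{itemize}

Altogether we need $P\ell^{O(1)}$ layers, and $(N/P)\ell^{O(1)}$ vertices of $U$ per group. By (\ref{standing}), for large $c_0$ we can choose powers of two $P\ge Z/\ell^{O(1)}$ and $N/P\ge|U|/\ell^{O(1)}$ that meet these needs. Thus $s_0=\lfloor N/3\rfloor\ge W/\ell^{O(1)}$.

\smallskip
\emph{Step 4: weights.} We define several systems of weights and targets, each on a subgraph, and then combine them.

(a) Every ring and every link has a system with weight 1 on its edges and target 1 at its vertices. It is satisfied exactly when the cycle is directed. Call one direction of each ring true. Through the link, the value of a ring determines the direction of a subpath of each $P_i$ paired with it, and opposite values give opposite directions.

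(b) Every $P_1$ or $P_2$, together with its return path, has a system with weight 1 on the edges and target half the degree at each vertex. It is satisfied whenever the two paths run in opposite directions between the poles. Its only purpose is to keep the combined weights positive.

(c) Every theta whose edge carries a 2-clause has a system. Let $y_i\in\{0,1\}$ indicate whether $P_i$ runs toward the first pole. The 2-clause forbids one pair $(y_1,y_2)=(\epsilon_1,\epsilon_2)$. So it holds exactly when some $y_3$ satisfies
$$[y_1=\epsilon_1]+[y_2=\epsilon_2]+y_3=1,$$
where brackets denote indicators. Write this as $\sum b_iy_i=b$, with $b_1,b_2\in\{-1,1\}$ and $b_3=1$. Give weight $b_i$ to the edges of $P_i$ and target $b_i$ to its inner vertices. Give the poles targets $b$ and $b_1+b_2+b_3-b$. This system is satisfied exactly when all three paths are directed and the equation holds.

Mark one chord on each of the $3s$ listed first-level rings, preferring the true direction. An orientation satisfying all systems gives values that satisfy all 2-clauses. Conversely, given such values, direct first the rings, then the links, then the paths $P_1$ and $P_2$, and finally the return paths and the paths $P_3$. No conflict arises. A link shares a single subpath with its ring and a single subpath with its own $P_i$, and its other edges belong to nothing else.

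Each chord belongs to at most 13 systems, so $O(\lambda\ell^5)$ systems meet a cell. In each system, the weight a cell receives differs from its target by at most 2. Choose independent random integer multipliers: from $[Y,2Y)$ for every theta, and from $[2Y,3Y)$ for every system of type (a) or (b). A fixed non-trivial linear combination of them vanishes with probability at most $1/Y$. So for some $Y=2^{O(\lambda\ell^5)}$ we can choose them so that, at every cell, no non-trivial combination with coefficients in $\{-2,\dots,2\}$ vanishes.

Add the systems with these multipliers. The sum is satisfied exactly when every system is. All weights are non-negative because of (b), and marked chords have positive weight. The subgraphs and multipliers do not depend on the formula, and they form the advice.\eop

\subsection{Stage 3: Choosing the processing times}

Lemma \ref{pack} gives equations only for whole bins and inequalities for segments. It also lets a chord use options other than its two ends. We repair both defects by one global equation, which the reserve jobs evaluate. The pairs of jobs used for this, and the reuse of digit positions, resemble the communication channels of \cite{BDW}.

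\begin{lemma}\label{stage3}
An orientation problem with numbers of $O(\lambda\ell^5)$ bits can be translated in time $n^{O(1)}$, given the range, reserves, chords and cells, into an instance in ${\cal I}(\pi,B)$ that has an on-time schedule if and only if the problem is solvable.
\end{lemma}
Proof. We may assume that the targets are non-negative and add up to the total weight. Otherwise we output a fixed negative instance: the dates are the ranks in the two orders, and all processing times are $n$.

Discard the chords of weight 0. Renumber the bins of the range as $0,\dots,m'$ and the tops inside it as $1,\dots,m'$. Bins outside the range get length 0, and jobs not used below get size 0. Used jobs will have positive size, and so must be assigned inside the range. Write $g(j)$ for the bin that receives chord $j$.

\smallskip
\emph{The global equation.} Each boundary between two cells of a bin defines a segment, on the side away from the center. For such a segment $\sigma$, let $t(\sigma)$ be the sum of the targets of its cells and $u(\sigma)$ the weight assigned to it. Choose $\Lambda=2^{O(\lambda\ell^5)}$ larger than $n$, and larger than the total weight times the number of these segments.

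Let chord $j$ have its ends in bins $g_j$ and $g'_j$. For $g\in\{g_j,g'_j\}$, let $\psi_j(g)$ be $u_j$ times the number of these segments that contain that end, plus $\Lambda$ if the chord is marked and the end preferred. Fix a binary digit in which $g_j$ and $g'_j$ differ, and extend $\psi_j$ to all $g$ as a function of this digit. Put
$$\phi_j(g)=\psi_j(g)+\Lambda^2(g-g_j)^2(g-g'_j)^2,\qquad\Phi=\Lambda s+\sum_\sigma t(\sigma).$$
Compare digits in base $\Lambda$ in the equation
\begin{equation}\label{global}
\sum_j\phi_j(g(j))=\Phi.
\end{equation}
It says that every chord is at one of its ends, that $s$ marked chords are at their preferred ends, and that $\sum_\sigma u(\sigma)=\sum_\sigma t(\sigma)$. If also $u(\sigma)\le t(\sigma)$ for all $\sigma$, all these inequalities are tight. Therefore an assignment of the chords solves the orientation problem exactly when
\begin{itemize}
\item[($*$)] each bin receives the sum of its targets, $u(\sigma)\le t(\sigma)$ for all $\sigma$, and (\ref{global}) holds.
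\end{itemize}
Each $\phi_j$ is an integer combination $\sum_fc_{j,f}f$ of $O(\ell)$ fixed functions $f$, namely $1,g,\dots,g^4$ and the binary digits of $g$. The coefficients have $O(\lambda\ell^5)$ bits.

\smallskip
\emph{Fields.} We describe job sizes and bin lengths as integer vectors, whose coordinates we call fields. From the most significant down, there are a \emph{weight field}, \emph{label fields} and \emph{payload fields}. The payload fields are one for each function $f$, two \emph{copy fields} and one \emph{sum field}.

Chord $j$ has $u_j$ in the weight field, $c_{j,f}$ in the field of $f$, and 0 elsewhere. The weight field of a bin is the sum of its targets. In each payload field we shall prescribe, for every top $g$, the total assigned to the bins $g,\dots,m'$. Taking differences, with the total over all jobs at $g=0$, defines the entries of the bins.

\smallskip
\emph{Switches and registers.} A \emph{switch} is a pair of jobs from the reserve of top $g$. It is attached either to bins $g-1$ and $g$, or to bins $g-1$ and $g+1$. It has its own label in $\{n+1,\dots,2n\}$, written in one label field of both jobs and of both bins. Switches sharing a bin use different label fields, and all other label entries are 0. Any two labels add up to more than $2n$. So the label fields force one job of the switch into each of its two bins, and either order is possible.

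A \emph{register} with payload vector $v$ consists of switches $i=0,\dots,b$ on the same two bins, where $b=O(\lambda\ell^5)$. One job of switch $i$ has payload $2^iv$, and the other has none. Let $y_i$ indicate that the former is in the right-hand bin. The \emph{value} of the register is $X=\sum2^iy_i-2^b$, an arbitrary integer in $[-2^b,2^b)$. Up to known constants, the register adds $Xv$ to the total prescribed at each top between its bins, and nothing at other tops.

At every top $g$ we place a register $X_{g,f}$ for each $f$. For $1\le g<m'$ we place a register $A_g$ at top $g$, a register $A'_g$ at top $g+1$, and a register $A''_g$ spanning both tops. Payloads and prescribed totals are chosen to express the following equations:
\begin{align*}
\textstyle\sum_{j:\,g(j)\ge g}c_{j,f}-X_{g,f}&=0&&\text{field of $f$, top $g$;}\\
A_g-A''_g&=0&&\text{copy field $g\bmod2$, top $g$;}\\
A'_g-A''_g&=0&&\text{copy field $g\bmod2$, top $g+1$;}\\
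\textstyle A'_{g-1}+\sum_f\bigl(f(g)-f(g-1)\bigr)X_{g,f}-A_g&=0&&\text{sum field, top $g$.}
\end{align*}
Here $A'_0$ stands for the constant $\sum_j\phi_j(0)$, and $A_{m'}$ for the constant $\Phi$. The payload of a register consists of its coefficients in these equations. This is consistent: $A''_g$ has the same coefficient at both its tops, and each field carries at most one equation per top. Where a field carries none, its total is constant, and we prescribe that constant.

By induction, the equations say that $A_g=\sum_j\phi_j(\min\{g(j),g\})$ for all $g\le m'$. So, for suitable $b$, the registers can satisfy them exactly when (\ref{global}) holds.

\smallskip
\emph{From vectors to integers.} Encode the vectors in a mixed radix, allowing negative digits. The radix of a field is four times one plus the sum of the absolute values of all its entries, in jobs and in bins. A load then equals a bin length exactly when the two agree in every field. The bin lengths add up to the total size.

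In any load, all fields below a given one contribute at most a third of its unit in absolute value. So chords and switch jobs have positive sizes. Also, if $E$ is the unit of the weight field, the bound $t(\sigma)E+\lfloor E/2\rfloor$ on the load of $\sigma$ is equivalent to $u(\sigma)\le t(\sigma)$.

Thus the packing problem is solvable exactly when ($*$) can be met. If some bin length is negative, it is unsolvable, and we output the fixed negative instance. Otherwise we apply Lemma \ref{pack}.

Each top supplies $O(\ell)$ registers, hence $O(\lambda\ell^6)\le B$ reserve jobs. Label fields can be reused at every third top, so $O(\lambda\ell^6)$ of them suffice, each with $O(\ell)$ bits. The other $O(\ell)$ fields have $O(\lambda\ell^5)$ bits each. In total the numbers have $O(\lambda\ell^7)=O(B/\ell)$ bits, which is at most $B$ for large $n$.\eop

\subsection{Soundness and size of the reduction}\label{sound}

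The following theorem needs no complexity assumption.

\begin{theorem}\label{main}
There is a constant $c_1$ such that for all large $n$, every pattern $\pi$ on $n$ jobs and every $B\ge\ell^{c_1}$,
$$\size(\pi,B)\ge\sat\bigl(\lfloor\omega(\pi,B)/\ell^{c_1}\rfloor\bigr)-n^{c_1}.$$
If also $B\ge h(\pi)$, the divisor $\ell^{c_1}$ can be replaced by $c_1$.
\end{theorem}
Proof. If (\ref{standing}) holds, Lemmas \ref{stage0}, \ref{stage1}, \ref{stage2} and \ref{stage3} reduce 3-SAT with $W/\ell^{O(1)}\ge w/\ell^{O(1)}$ clauses to instances in ${\cal I}(\pi,B)$. With the advice built in, the reduction is a circuit of size $n^{O(1)}$. Compose it with a circuit for ${\cal I}(\pi,B)$.

A second reduction is always available. A formula with $s$ clauses reduces to \textsc{Subset Sum} with $O(s)$ numbers of $O(s)$ bits \cite{CLRS}. Some top $t_g$ is covered by $h=h(\pi)$ jobs, all of which have options in bins $g-1$ and $g$. Give some of these jobs the numbers as sizes. Let $T_{g-1}$ be the target sum and $T_g$ the remainder, and let all other sizes and lengths be 0. By Lemma \ref{pack}, this handles $\Omega(\min\{h,B\})$ clauses.

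If $w<B\ell^{c_0}$, then $\min\{h,B\}\ge\omega/\ell^{c_0}$, which completes the first statement. If $B\ge h$, then $\min\{h,B\}\ge\omega$, which gives the second.\eop

Theorem 1.2 follows with a larger constant $c$. When $\omega\ge\log^cn$, or when $B\ge n$ and $\omega\ge c\log n$, the term $n^{c_1}$ is negligible under non-uniform ETH. For smaller $\omega$, the respective bound is at most the number of inputs.

\section{Classification and approximation scheme}

Part (i) below states the sense in which our variable parameter is minimal. The competing parameter $\nu$ may depend on the numbers in any way.

\begin{cor}\label{class}
Assume non-uniform ETH, and let $\cal F$ be a family of patterns.
\begin{itemize}
\item[(i)] Suppose an exact algorithm runs in time $2^{\nu(I)}|I|^{O(1)}$. For large $n$, $B\ge\ell^{c_1}$ and every pattern with $\omega(\pi,B)\ge\ell^{c_1+2}$, some $I\in{\cal I}(\pi,B)$ has $\nu(I)=\Omega(\omega(\pi,B)/\ell^{c_1})$.
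\item[(ii)] The problem restricted to $\cal F$ is solvable in polynomial time if and only if $h(\pi)=O(\log n)$ on $\cal F$.
\item[(iii)] It is solvable in time $2^{(B+\log n)^{O(1)}}$ if and only if $G(\pi)$ has treewidth $\log^{O(1)}n$ on $\cal F$.
\end{itemize}
\end{cor}
Proof. An algorithm yields circuits of size polynomial in its running time. For (i) we may assume $B\le n$, because $\omega(\pi,B)=h(\pi)$ for all $B\ge n$. Then apply Theorem \ref{main}.

The algorithms in (ii) and (iii) come from Theorem \ref{alg}, since $w(\pi,B)\le B\,w(\pi,1)$ and $w(\pi,1)-1$ is the treewidth of $G(\pi)$. For necessity in (ii), apply Theorem \ref{main} with $B=n$. In (iii), apply it with $B=\lceil\ell^{c_1}\rceil$, noting that $\omega(\pi,B)\ge w(\pi,1)-2$ by Observation \ref{open}.\eop

An instance with delivery times conforms to $\pi$ if the equivalent instance with due dates does.

\begin{theorem}\label{apx}
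Let $k\ge1$ be an integer and $\kappa=\omega(\pi,\lceil\log nk\rceil)$. Instances of $1|r_j,q_j|C_{\max}$ conforming to $\pi$ can be approximated within $1+1/k$ in time $2^{O(\kappa)}(|I|+\log k)^{O(1)}$. If $n$ is large and $\log k\ge\ell^{c_1}+2$, then every circuit that computes such an approximation, for the conforming instances with data at most $k$, has size at least $\sat(\lfloor\kappa/(2\ell^{c_1})\rfloor)-(n\log k)^{O(1)}$.
\end{theorem}
Proof. The largest input number $T$ is a lower bound on the optimum, and we may assume $T>0$. Round all data down to multiples of $T/(k(n+2))$. The rounded instance conforms to $\pi$ and, after scaling, has $O(\log nk)$-bit data. Since $\omega(\pi,CB)\le C\omega(\pi,B)$ for $C\ge1$, Theorem \ref{alg} solves it in the stated time. The makespan of a sequence is a maximum of sums of at most $n+2$ input numbers, so the error is at most $T/k$.

For the lower bound let $B=\lfloor\log k\rfloor-1$, so that $\kappa\le2\omega(\pi,B)$. Given an instance in ${\cal I}(\pi,B)$, put $q_j=2^B-d_j$. It has an on-time schedule exactly when the optimal makespan is at most $2^B$. This holds exactly when the approximate makespan is below $2^B+1$. Now apply Theorem \ref{main}.\eop

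\section{Conclusion}

Under non-uniform ETH, the parameter $\omega(\pi,B)$ determines the complexity of $1|r_j|L_{\max}$ for every pattern and every $B\ge\log^cn$, up to a polylogarithmic factor in the exponent. This is a statement about the worst numbers for each pattern. Parameters that inspect the numbers, such as that of \cite{V}, can still be smaller on particular instances, and we make no claim about random inputs.

Two gaps remain. The lower bound needs numbers of quasi-polynomial magnitude, so it does not identify the patterns that stay hard with polynomially bounded data. Also, because of the polylogarithmic loss, we do not characterize pseudo-polynomial solvability exactly: bounded treewidth of $G(\pi)$ is sufficient, and polylogarithmic treewidth is necessary under the hypothesis.

\end{document}
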